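# Classical surrogates for shallow quantum inference would compute discrete logarithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** A classical surrogate replaces a trained quantum learning model at inference time. Natural candidates for such a replacement are models in which a data-independent state is followed only by a shallow circuit. We show that this structure does not guarantee a surrogate, unless discrete logarithms have polynomial-size classical circuits. Our models use a state with a polynomial-size preparation circuit, one layer of single-qubit encoding rotations, a fixed noiseless unitary circuit with all-to-all connectivity, and one Pauli measurement. On efficiently computable input features, they output the cosine of a discrete logarithm. For the field with $2^n$ elements, the fixed circuit has constant depth. For any $n$-bit prime field, it has depth $O(\log\log n)$. A classical model whose mean squared error is slightly below that of the zero predictor yields circuits for the discrete logarithm with polynomial overhead, however it was obtained. The main ingredient is a linear code of polynomial length on which multiplication by every element of an exponentially large field is a sparse linear map.

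---

A quantum learning model needs a quantum computer for every prediction, unless it can be replaced after training. Schreiber, Eisert and Meyer [1] formalized such a replacement as a *classical surrogate* and constructed one for re-uploading models. Its cost is exponential in the number of data features, and they asked which structural assumptions could lower it.

The most natural assumption is that inference is shallow. The trained state may be complicated, but few layers of gates follow the arrival of the data. One can then hope to measure everything relevant about the state in advance [2]. Several results support this hope. For local observables, classical shadows give a surrogate for every state [3, 4]. At constant error, all $4^N$ Pauli expectation values of an $N$-qubit state can be quickly retrieved from a polynomial-size classical description [5]. For a product input state, the magnitude of any Pauli expectation value after a constant-depth circuit can be estimated in polynomial time [6, 7].

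The known obstructions need much more computation after the data arrive. The models of Refs. [2, 8] run a quantum algorithm of polynomial depth on each input. Parallel versions of Shor's algorithm use logarithmic depth [9], unbounded fan-out [10], or mid-circuit measurements with feed-forward [11]. Each of these resources lets information cross the entire device. Depth $O(\log\log n)$ is known to suffice for a verifiable advantage under hardness assumptions [12], but that result concerns a sampling task, whereas a learning model outputs an expectation value.

In this work, we show that shallow unitary inference can already be as hard as the discrete logarithm. To our knowledge, this is the first hardness result of this kind for Pauli expectation values, at constant additive error, of circuits of sub-logarithmic depth acting on a data-independent state. In our models, each output qubit is influenced by only a constant number of data features. Every observable on logarithmically many output qubits therefore has a Fourier surrogate of the type in Ref. [1]. A surrogate for the parity of the measured qubits would compute discrete logarithms.

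***Classical surrogates.*** Ref. [1] asks for an efficient procedure that turns a quantum model $f$ into a classical model $g$ with $\sup_{\boldsymbol x}|f(\boldsymbol x)-g(\boldsymbol x)|\le\epsilon$, where $g$ is efficient to store and evaluate. Our lower bound applies to a weaker notion, which ignores how $g$ is found and only asks for accuracy on average.

**Definition 1 (Weak surrogate).** *Let $\mathcal D$ be a distribution on $\{0,\pi\}^d$. A weak surrogate for $f$ on $\mathcal D$ is a Boolean circuit computing a real-valued function $g$, in fixed-point notation, such that*
$$\mathbb E_{\boldsymbol x\sim\mathcal D}\,|f(\boldsymbol x)-g(\boldsymbol x)|^2\le 0.49. \tag{1}$$

A classical surrogate with $\epsilon=0.7$ gives a weak surrogate of polynomial size on every $\mathcal D$. For the models below, the predictor $g=0$ already has mean squared error $1/2+o(1)$.

***Shallow inference models.*** We consider re-uploading models with a single encoding layer,
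$$f_\theta(\boldsymbol x)=\langle\psi_\theta|S^\dagger(\boldsymbol x)\,W^\dagger M\,W\,S(\boldsymbol x)|\psi_\theta\rangle,\qquad S(\boldsymbol x)=\prod_{j=1}^d e^{-ix_jX_j/2}. \tag{2}$$
The trained state $|\psi_\theta\rangle$ does not depend on $\boldsymbol x$. The circuit $W$ is fixed and consists of one- and two-qubit gates with arbitrary connectivity. The observable $M$ is a product of Pauli $Z$ operators. We call the depth of $W$ the *inference depth*.

Throughout, $K$ is a field with $q$ elements, of one of two types:

- *Binary:* $K=\mathbb F_2[t]/(P)$, with $P$ irreducible of degree $n$.
- *Prime:* $K=\mathbb F_p$, with $2^{n-1}<p<2^n$.

We write $k$ for its prime subfield. We fix a generator $\gamma$ of $K^*$ and define the character $\chi(\gamma^j)=e^{2\pi ij/(q-1)}$. All implicit constants are absolute, $n$ is sufficiently large, and $\log$ without a subscript has base two.

**Theorem 1 (Discrete logarithms at shallow depth).** *For every such $K$ and $\gamma$ there is a model of the form (2) on $\mathrm{poly}(n)$ qubits, with one trainable angle $\theta$, and a polynomial-time feature map $\boldsymbol x:K^*\to\{0,\pi\}^d$, such that for all $y\in K^*$ and all $\theta$,*
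$$\left|f_\theta(\boldsymbol x(y))-\cos\!\left(\frac{2\pi\log_\gamma y}{q-1}-\theta\right)\right|\le\eta. \tag{3}$$

1. *In the binary case, the inference depth is $O(1)$ and $\eta=0$.*
2. *In the prime case, the inference depth is $O(\log\log n)$ and $\eta=1/n$.*

*In both cases, there is a circuit of polynomial size that prepares $|\psi_\theta\rangle$ up to error $2^{-\Omega(n)}$, and the reduced state of any $j$ output qubits depends on only $O(j)$ features.*

**Corollary 1 (Hardness of surrogates).** *Suppose that for some $\theta$ this model has a weak surrogate of size $\Sigma$ on the distribution of $\boldsymbol x(y)$, with $y$ uniform in $K^*$. Then a Boolean circuit of size $\mathrm{poly}(n)\,\Sigma$ computes $\log_\gamma y$ for every $y\in K^*$.*

Theorem 1 is proved in Appendices A to C, and Corollary 1 in Appendix D. The classical model receives the same features as the quantum model. It may be built with unlimited computation and full knowledge of $|\psi_\theta\rangle$.

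The two cases rest on different assumptions. For prime fields, hardness against polynomial-size circuits is a standard cryptographic assumption. If discrete logarithms in some family of prime fields require size $2^{n^{\Omega(1)}}$, then so do the surrogates. For binary fields, no polynomial-size circuits are known, but there is an algorithm with expected running time $n^{O(\log n)}$ [13]. The separation that we obtain at strictly constant depth is therefore at most quasi-polynomial.

***Codes with sparse multiplication.*** The state $\sum_{z\ne0}\overline{\chi(z)}|z\rangle$ is an eigenvector of multiplication by $y$, with eigenvalue $\chi(y)$. This is the basis of Kitaev's algorithm [14], and van Dam [15] observed that the state can be prepared in advance and reused. The difficulty is that multiplication is not local: in the usual representation, a bit of $yz$ can depend on every bit of $z$. We remove this difficulty with a redundant representation.

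Call a matrix *$s$-sparse* if its entries are non-negative integers and all its row and column sums are at most $s$.

**Theorem 2 (Sparse multiplication).** *There are a length $\nu\le\mathrm{poly}(n)$, a subspace $C\subseteq k^\nu$, a surjective $k$-linear map $\mathrm{val}:C\to K$ and an $O(1)$-sparse matrix $\Lambda$ with the following property. For every $y\in K$ there is a diagonal $0/1$ matrix $\Delta_y$, computable in polynomial time, such that $\Lambda_y=\Delta_y\Lambda$ satisfies*
$$\Lambda_yC\subseteq C,\qquad \mathrm{val}(\Lambda_yu)=y\,\mathrm{val}(u)\quad\text{for all }u\in C. \tag{4}$$

*Proof idea.* The full proof is in Appendices A and B. Polynomial interpolation gives a code that absorbs $L=\lceil\log n\rceil$ multiplications coordinate by coordinate. Each multiplication moves the word into a new code, and after $L$ steps the word has to be refreshed. The refresh is a dense linear map, but it does not depend on $y$ and can be spread over $L$ sparse steps.

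We take the tensor product of two such codes and decode it by multiplying the two values. One factor absorbs multiplications while the other is being refreshed. The two processes do not interfere, because they act on different tensor factors. After $L$ steps the factors exchange roles. The direct sum over all $L$ stages of this cycle is a single code that is mapped into itself. ∎

Codes that tolerate a bounded number of multiplications are classical [16, 17], and spreading a rebuild over many updates is a standard technique for data structures [18]. The new point is that Eq. (4) has the same code on both sides, at constant sparsity.

***From the code to the model.*** This closure property makes multiplication reversible. Consider the bijection of $C\times C$ given by
$$\Phi_y(u,v)=\big(v+\Lambda_yu,\;\;u-\Lambda_{1/y}(v+\Lambda_yu)\big). \tag{5}$$
It consists of two shears and a swap. The shears are homomorphic CNOT operations in the sense of Ref. [19]. A pair with values $(z,0)$ is sent to a pair with values $(yz,0)$, so $\Phi_y$ permutes the set
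$$\Omega=\{(u,v)\in C\times C:\mathrm{val}(u)\neq0,\ \mathrm{val}(v)=0\}.$$
It follows that
$$|\varphi\rangle=|\Omega|^{-1/2}\sum_{(u,v)\in\Omega}\overline{\chi(\mathrm{val}(u))}\,|u,v\rangle \tag{6}$$
is an eigenvector of every $\Phi_y$, with eigenvalue $\chi(y)$.

The features $\boldsymbol x(y)$ are the diagonals of $\Delta_y$ and $\Delta_{1/y}$, multiplied by $\pi$. Given these bits, each coordinate of $\Phi_y(u,v)$ depends on $O(1)$ coordinates of $(u,v)$. In the binary case this gives constant depth. In the prime case a coordinate is an $n$-bit number, and Appendix C shows how to work with only $O(\log n)$ leading bits of each. Finally, a Hadamard test controlled by a cat state [20] turns the eigenvalue into a parity.

***Consequences.*** The model is easy to train with a quantum device. It satisfies $f_\theta=\cos\theta\,f_0+\sin\theta\,f_{\pi/2}$ on the data. These two functions are nearly orthogonal and have mean square close to $1/2$, so training is a well-conditioned regression in two dimensions. In the binary case $|\varphi\rangle$ survives each prediction unchanged, and only the cat state has to be renewed.

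Both the global observable and the entangled input matter. An observable on $j$ output qubits has a Fourier series with $3^{O(j)}$ terms, so the protocol of Ref. [1] is efficient for $j=O(\log n)$. For a product input, Ref. [7] estimates $|f|$ in polynomial time at constant depth. Our binary model obeys
$$f_0(\boldsymbol x(y))=2\,|f_0(\boldsymbol x(\sqrt y))|^2-1,$$
and square roots in $K$ are easy to compute. The result of Ref. [7] therefore cannot extend to a fixed entangled input, even with unlimited preprocessing, unless binary discrete logarithms have polynomial-size circuits.

***Conclusion.*** Under the assumptions above, shallow inference does not imply the existence of a classical surrogate. An entangled state prepared before the data arrive can retain a computational power that a few layers of gates can access and that no small classical model reproduces.

Our construction is asymptotic, and its constants are large. It uses long-range gates and a global parity, and we make no claim about noise. We have not obtained constant depth for prime fields. It also remains open whether geometric locality restores surrogates for arbitrary trained states.

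## Appendix A: A product formula

We first express a product of logarithmically many field elements through polynomially many products of bits. The method is iterated evaluation and interpolation. Related bounds for extension fields appear in Refs. [17, 21]. We give a direct proof that also covers prime fields.

**Lemma 1.** *Let $L=\lceil\log n\rceil$. There are $R\le\mathrm{poly}(n)$, constants $c_r\in K$ and polynomial-time functions $a_{r,j}:K\to\{0,1\}$ such that for all $y_1,\dots,y_L\in K$,*
$$y_1\cdots y_L=\sum_{r=1}^Rc_r\prod_{j=1}^La_{r,j}(y_j). \tag{A1}$$

*Proof.* Let $(\mathcal R,\beta)$ be $(\mathbb F_2[t],t)$ in the binary case and $(\mathbb Z,2)$ in the prime case. Put
$$\mathcal R_b=\Big\{\sum_{i=0}^{b-1}\varepsilon_i\beta^i:\varepsilon_i\in\{0,1\}\Big\}.$$
The reduction homomorphism $\mathcal R\to K$ maps $\mathcal R_n$ onto $K$ and is injective on $\mathcal R_{n-1}$.

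Let $R(b,\ell)$ be the least number of terms in an identity of the form (A1) with $\ell$ arguments from $\mathcal R_b$. Here the functions $a_{r,j}$ are defined on $\mathcal R_b$, and equality is required in $K$. Expanding each argument in its digits gives
$$R(b,\ell)\le b^\ell. \tag{A2}$$
Multiplying copies of one identity and setting surplus arguments to $1$ gives
$$R(b,\ell)\le R(b,\ell')^{\lceil\ell/\ell'\rceil}. \tag{A3}$$

*Shortening the arguments.* Let $b_0$ be a large constant, let $b_0\le b\le n$, and put $h=\lceil\log b\rceil$. We claim that
$$R(b,\ell)\le b^6\,R(h^3,\ell)\qquad\text{for }\ell\le h^2. \tag{A4}$$

Put $m=\lceil\log b/\log h\rceil$, so that $m\le h$ and $b\le h^m\le b^2$. Writing digit positions in base $h$, we can express each $y\in\mathcal R_b$ as
$$y=P_y(\beta,\beta^h,\dots,\beta^{h^{m-1}}),$$
where $P_y$ is a sum of at most $b$ monomials of degree less than $h$ in each variable. The product $P_{y_1}\cdots P_{y_\ell}$ has degree less than $h^3$ in each variable.

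Let $\mu=\lceil3\log h\rceil$ and choose $\Xi\subseteq\mathcal R_\mu$ with $h^3$ elements. These are distinct in $K$, because $\mu\le n-1$. Lagrange interpolation over $K$ gives constants $c_\xi$, independent of the $y_j$, with
$$y_1\cdots y_\ell=\sum_{\xi\in\Xi^m}c_\xi\prod_{j=1}^\ell P_{y_j}(\xi).$$
This sum has $h^{3m}\le b^6$ terms. Evaluated in $\mathcal R$, each $P_y(\xi)$ lies in $\mathcal R_{\mu mh+h}\subseteq\mathcal R_{h^3}$. Applying an identity for $\mathcal R_{h^3}$ to each product proves (A4).

*Solving the recursion.* For $b\ge2$ define
$$\lambda(b)=\lceil\log b\rceil^2,\qquad\rho(b)=1+\frac{\log R(b,\lambda(b))}{\lambda(b)}.$$
For $b_0\le b\le n$ and $b'=\lceil\log b\rceil^3$, Eqs. (A4) and (A3) yield
$$\log R(b,\lambda(b))\le6\log b+\big(\lambda(b)+\lambda(b')\big)\big(\rho(b')-1\big).$$
Since $\lambda(b')/\lambda(b)=O(1/\log b)$, we obtain
$$\rho(b)\le\big(1+O(1/\log b)\big)\,\rho(b').$$

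For large $b_0$ we have $\log b'\le\frac12\log b$. As we iterate $b\mapsto b'$ until the value drops below $b_0$, the terms $1/\log b$ therefore have a bounded sum. Below $b_0$, Eq. (A2) gives $\rho\le1+\log b_0$. Hence $\rho(b)=O(1)$ for all $2\le b\le n$.

Finally, with $n'=\lceil\log n\rceil^3$, one more use of (A4) and (A3) gives
$$R(n,L)\le n^6\,2^{\rho(n')(L+\lambda(n'))}\le\mathrm{poly}(n).$$
The same bounds hold for the explicit identities that these steps produce. Every identity used to build the final one has polynomially many terms. Each $a_{r,j}$ is computed by successive polynomial evaluations, followed by the extraction of one digit. ∎

## Appendix B: Construction of the code

We need a simple way to split a dense matrix into sparse steps.

**Lemma 2.** *Every $m\times m$ matrix with entries in $\{0,1\}$ is a product of $2\lceil\log m\rceil+1$ rectangular $2$-sparse matrices. Their dimensions depend only on $m$ and are at most $2m^2$.*

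*Proof.* Duplicate all coordinates $\lceil\log m\rceil$ times, so that each input has $m'=2^{\lceil\log m\rceil}$ copies. Provide $m'$ slots for each output. In one step, send copy $i$ of input $j$ to slot $j$ of output $i$ whenever the matrix entry $(i,j)$ is $1$. Set all other slots to zero. Then add the slots of each output in pairs, in $\lceil\log m\rceil$ steps. ∎

We also use the powers-of-two representation familiar from lattice cryptography [22]. Define
$$G:K\to k^n,\qquad G(z)=\big(\mathrm{Tr}_{K/k}(\beta^iz)\big)_{0\le i<n}.$$
In the prime case the trace is the identity. The map $G$ is $k$-linear. It is injective because the $\beta^i$ span $K$ and the trace form is non-degenerate. For $c\in K$, each $c\beta^i$ is a $0/1$ combination of $\beta^0,\dots,\beta^{n-1}$. Hence there is a $0/1$ matrix $N_c$ with
$$N_c\,G(z)=G(cz)\quad\text{for all }z\in K. \tag{B1}$$

*Proof of Theorem 2.* Take $L$, $R$, $c_r$ and $a_{r,j}$ from Lemma 1.

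*Multiplication stages.* For $0\le\tau\le L$, let $A_\tau\subseteq(k^n)^R$ be the $k$-span of the vectors
$$\Big(G(z)\prod_{j\le\tau}a_{r,j}(y_j)\Big)_{r=1}^R,\qquad z,y_1,\dots,y_\tau\in K. \tag{B2}$$
Every block $u_r$ of a vector $u\in A_\tau$ lies in $G(K)$. We can therefore define the $k$-linear map
$$\alpha_\tau:A_\tau\to K,\qquad\alpha_\tau(u)=\sum_rc_r\,G^{-1}(u_r)\prod_{j>\tau}a_{r,j}(1).$$
By (A1), it sends the vector (B2) to $y_1\cdots y_\tau z$. In particular, it is surjective.

For $\tau<L$, let $D_\tau(y)$ be the diagonal $0/1$ matrix that multiplies block $r$ by $a_{r,\tau+1}(y)$. Checking on the spanning vectors gives
$$D_\tau(y)A_\tau\subseteq A_{\tau+1},\qquad\alpha_{\tau+1}(D_\tau(y)u)=y\,\alpha_\tau(u). \tag{B3}$$

*Refresh stages.* Let $F$ be the $nR\times nR$ matrix whose block $(r,r')$ is $N_{c_{r'}}$. For $u\in A_L$, Eq. (B1) shows that every block of $Fu$ equals $G(\alpha_L(u))$. Thus
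$$FA_L\subseteq A_0,\qquad\alpha_0(Fu)=\alpha_L(u).$$

By Lemma 2, $F$ is a product of $O(\log n)=O(L)$ matrices that are $2$-sparse. Group them into $L$ consecutive groups of $O(1)$ factors. This gives $F=F_{L-1}\cdots F_0$, where each $F_\tau$ is $O(1)$-sparse and has polynomial dimensions.

Define
$$B_0=A_L,\qquad B_\tau=F_{\tau-1}\cdots F_0A_L\quad(0<\tau<L),\qquad B_L=A_0.$$
Let $\sigma_\tau=\alpha_0F_{L-1}\cdots F_\tau$ on $B_\tau$, with $\sigma_L=\alpha_0$. Then $\sigma_0=\alpha_L$, and for $\tau<L$ and $w\in B_\tau$,
$$F_\tau B_\tau\subseteq B_{\tau+1},\qquad\sigma_{\tau+1}(F_\tau w)=\sigma_\tau(w). \tag{B4}$$

*Running both at once.* Let $C_\tau=A_\tau\otimes_kB_\tau$. Multiplication in $K$ is $k$-bilinear, so
$$\mathrm{val}_\tau(u\otimes w)=\alpha_\tau(u)\,\sigma_\tau(w)$$
defines a $k$-linear map on $C_\tau$. By (B3) and (B4), the matrix
$$D_\tau(y)\otimes F_\tau=(D_\tau(y)\otimes\mathbb I)(\mathbb I\otimes F_\tau) \tag{B5}$$
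maps $C_\tau$ into $C_{\tau+1}$ and multiplies the value by $y$. Exchanging the tensor factors is a permutation of coordinates. It maps $C_L=A_L\otimes A_0$ onto $C_0=A_0\otimes A_L$, and it preserves values because $K$ is commutative.

*Closing the cycle.* Set
$$C=\bigoplus_{\tau=0}^{L-1}C_\tau,\qquad\mathrm{val}\big((u^{(\tau)})_\tau\big)=\sum_\tau\mathrm{val}_\tau(u^{(\tau)}).$$
This code has polynomial length, and $\mathrm{val}$ is already surjective on $C_0$. Let $\Lambda_y$ send summand $\tau$ to summand $\tau+1 \bmod L$ by (B5), followed by the exchange of factors when $\tau=L-1$. Every term of the value is multiplied by $y$, which proves Eq. (4).

A diagonal $0/1$ matrix stays diagonal when it is moved past a permutation. Hence $\Lambda_y=\Delta_y\Lambda$, where $\Lambda$ is assembled from the matrices $\mathbb I\otimes F_\tau$ and the exchange. This matrix is $O(1)$-sparse and independent of $y$. ∎

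In the prime case we need one further property. It lets neighbouring coordinates supply the lower-order bits of each other.

**Lemma 3.** *Let $K=\mathbb F_p$ and $Q\in K^*$. The code of Theorem 2 can be chosen so that some $2$-sparse matrix $T$ satisfies $Tu=Qu$ for all $u\in C$. Neither $\nu$ nor the sparsity of $\Lambda$ depends on $Q$.*

*Proof.* Let $J=2\lceil\log n\rceil+1$. Use Lemma 2 to write $N_{Q^J}=E_J\cdots E_1$. Define
$$\kappa^{(0)}=G(1),\qquad\kappa^{(j)}=Q^{-1}E_j\kappa^{(j-1)}.$$
By (B1), $\kappa^{(J)}=\kappa^{(0)}$. The non-zero vector $\kappa=(\kappa^{(0)},\dots,\kappa^{(J-1)})$ therefore satisfies $E\kappa=Q\kappa$, where $E$ is the $2$-sparse cyclic block matrix built from the $E_j$.

Replace $C$ by $\{u\otimes\kappa:u\in C\}$ and give $u\otimes\kappa$ the value of $u$. Replace $\Lambda$ and $\Delta_y$ by $\Lambda\otimes\mathbb I$ and $\Delta_y\otimes\mathbb I$, and take $T=\mathbb I\otimes E$. ∎

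## Appendix C: Construction of the model

*Proof of Theorem 1.* We refer to the $d=2\nu$ diagonal entries of $\Delta_y$ and $\Delta_{1/y}$ as the *data bits*. Let $\Lambda$ be $s_0$-sparse and put $s=(s_0+1)^2$. The inverse of the map (5) is
$$\Phi_y^{-1}(u',v')=\big(v'+\Lambda_{1/y}u',\;\;u'-\Lambda_y(v'+\Lambda_{1/y}u')\big).$$
Viewed as integer matrices, $\Phi_y$ and $\Phi_y^{-1}$ have the following properties:

- The absolute values of the entries in each row sum to at most $s$.
- Each row is supported on a fixed set of $O(1)$ coordinates and is determined by a fixed set of $O(1)$ data bits.
- Each coordinate and each data bit occurs in $O(1)$ of these sets.

We store a coordinate $a\in k$ as a short *word* $[a]$. For each row of $\Phi_y^{\pm1}$ we give a *local rule* that computes the output word from $O(1)$ input words and data bits. In the binary case, $[a]=a$ is a single bit and the rule is the row itself, so it is always correct.

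### 1. Local rules for prime fields

Let $Q$ be the least power of two with $Q\ge128\,\nu sn^2$. Then $Q\le\mathrm{poly}(n)<p$. Use the code of Lemma 3 for this $Q$. This is not circular, since $\nu$ and $s$ do not depend on $Q$. We also write $T$ for $T\oplus T$ acting on $C\times C$.

The map $a\mapsto2Qa/p$ is an injective additive homomorphism from $\mathbb F_p$ to $\mathbb R/2Q\mathbb Z$. Define the word $[a]\in\mathbb Z_{2Q}$ and the remainder $e(a)$ by
$$2Qa/p\equiv[a]+e(a)\pmod{2Q},\qquad|e(a)|<\tfrac12 .$$
There are no ties because $p$ is odd. A word has $O(\log n)$ bits.

Let $w\in C\times C$, with vector of words $[w]$ and vector of remainders $e$. From $Tw=Qw$ we obtain
$$T[w]-Q[w]\equiv Qe-Te\pmod{2Q}.$$
Each entry on the right has absolute value less than $Q/2+1\le Q$. Let $r$ be the representative of the left side with entries in $(-Q,Q]$. Then, over the reals,
$$r=(Q\,\mathbb I-T)\,e,\qquad|r_j/Q-e_j|<1/Q. \tag{C1}$$
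Each $r_j$ depends on at most three words. Moreover, $Q\,\mathbb I-T$ is invertible over the reals because $Q>2$. Thus $[w]$ determines $e$, and hence $w$, in polynomial time.

For a row $(m_j)$ of $\Phi_y^{\pm1}$, the local rule outputs
$$\sum_jm_j[w_j]+\operatorname{round}\Big(\sum_jm_jr_j/Q\Big)\pmod{2Q}. \tag{C2}$$
To check it, let $a=\sum_jm_jw_j$. By additivity there is an integer $z$ with
$$\sum_jm_je_j=z+e(a),\qquad[a]\equiv\sum_jm_j[w_j]+z\pmod{2Q}.$$
By (C1), the number rounded in (C2) differs from $z$ by less than $|e(a)|+s/Q$. The rule therefore returns $[a]$ whenever $|e(a)|\le\frac12-s/Q$. We call such an $a$ *safe*.

The element $0$ is safe. The integer $p\,e(a)$ is the centred residue of $2Qa$ modulo $p$, and multiplication by $2Q$ permutes $\mathbb F_p$. The fraction of unsafe elements is therefore at most $2s/Q+2/p\le4s/Q$.

On the linear space $C\times\ker(\mathrm{val})$, each of the $2\nu$ coordinates is identically zero or uniformly distributed. The set $\Omega$ contains at least half of this space. A uniform $w\in\Omega$ thus has an unsafe coordinate with probability at most $16\nu s/Q$.

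Call $w\in\Omega$ *good for $y$* if all coordinates of both $w$ and $\Phi_yw$ are safe. Since $\Phi_y$ permutes $\Omega$, for every $y$ the fraction $\zeta$ of elements that are not good satisfies
$$\zeta\le32\,\nu s/Q\le\frac1{4n^2}. \tag{C3}$$
In the binary case we call every $w\in\Omega$ good, so that $\zeta=0$.

### 2. The shallow circuit

Take two registers of $2\nu$ words each. Following Bennett [23], apply three steps:

1. XOR into the second register the outputs of the rules for $\Phi_y$, evaluated on the first.
2. XOR into the first register the outputs of the rules for $\Phi_y^{-1}$, evaluated on the second.
3. Swap the registers.

This is one fixed reversible circuit that reads the data bits without changing them. Let $V_y$ be its action when the data bits are those of $y$. For good $w$,
$$V_y\,|[w]\rangle|0\rangle=|[\Phi_yw]\rangle|0\rangle .$$

From now on, $|\varphi\rangle$ denotes the state (6) with $w=(u,v)$ stored as $|[w]\rangle|0\rangle$. It is normalized because $w\mapsto[w]$ is injective. The ideal permutation multiplies it by $\chi(y)$. This permutation agrees with $V_y$ except on a component of norm $\sqrt\zeta$. Hence
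$$\big\|V_y|\varphi\rangle-\chi(y)|\varphi\rangle\big\|\le2\sqrt\zeta\le\eta. \tag{C4}$$

Each rule touches $O(1)$ words and data bits, and each word or data bit is touched by $O(1)$ rules. Greedy colouring divides each step into $O(1)$ rounds of operations on disjoint qubits. In the binary case every rule has constant size, so the total depth is constant.

In the prime case, the rule (C2) consists of $O(1)$ additions, subtractions, shifts and selections on integers of $O(\log n)$ bits. By carry-lookahead addition, each output bit has a Boolean formula of depth $O(\log\log n)$, and hence of polylogarithmic size. Copy the inputs to the leaves with CNOT trees, evaluate the formulas into private ancillas, XOR the results into the target, and uncompute. This takes depth $O(\log\log n)$ with NOT, CNOT and Toffoli gates.

### 3. Encoding and readout

Let the reversible circuit have $m$ gates. Add $m$ qubits and control each gate on its own new qubit. Then apply a Hadamard gate to every new qubit. Each controlled gate acts on at most four qubits and decomposes into $O(1)$ two-qubit gates. This defines $W$, at a constant-factor increase in depth.

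Let $M=Z^{\otimes m}$ on the new qubits. Omitting ancillas in the zero state, set
$$|\psi_\theta\rangle=|0^d\rangle\otimes\frac{|0^m\rangle+e^{-i\theta}|1^m\rangle}{\sqrt2}\otimes|\varphi\rangle .$$
Up to a global phase, $S(\boldsymbol x(y))$ writes the data bits into the first register. Just before the Hadamard gates, the other registers are in the state
$$\frac{|0^m\rangle|\varphi\rangle+e^{-i\theta}|1^m\rangle V_y|\varphi\rangle}{\sqrt2}.$$
The model output is the expectation value of $X^{\otimes m}$ in this state, so
$$f_\theta(\boldsymbol x(y))=\operatorname{Re}\big(e^{-i\theta}\langle\varphi|V_y|\varphi\rangle\big).$$
Together with (C4), this proves Eq. (3).

The circuit $W$ consists of $O(1)$ rounds of disjoint blocks. Each block contains $O(1)$ words and data qubits, together with private ancillas and controls. The backward light cone of an output qubit therefore meets $O(1)$ blocks and $O(1)$ data qubits. This proves the claim about reduced states.

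### 4. State preparation

Hard-wire a basis of $C\times\ker(\mathrm{val})$ and a matrix for $\mathrm{val}$ into the preparation circuit. Prepare the uniform superposition over this space. The component with $\mathrm{val}(u)=0$ has norm $q^{-1/2}$ and can be neglected.

Compute $\log_\gamma\mathrm{val}(u)$ coherently with Shor's algorithm [24], amplified to exponentially small error. Apply the phase $\overline{\chi(\mathrm{val}(u))}$ and uncompute. Finally replace $w$ by $[w]$. This can be done reversibly, since both directions have polynomial-size circuits. Together with the cat state, this prepares $|\psi_\theta\rangle$ up to error $2^{-\Omega(n)}$ with polynomially many gates. ∎

## Appendix D: From surrogates to discrete logarithms

The reduction combines the usual random self-reduction of the discrete logarithm with Kitaev's reconstruction of a phase from its multiples [14].

*Proof of Corollary 1.* Let $h(y)$ be the output of the weak surrogate on $\boldsymbol x(y)$, clipped to $[-1,1]$ and rounded to accuracy $1/n$. It has a circuit of size $O(\Sigma)+\mathrm{poly}(n)$. Put $c(y)=\operatorname{Re}(e^{-i\theta}\chi(y))$. Expectations and norms refer to the uniform distribution on $K^*$.

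Clipping does not increase the error, because $|f_\theta|\le1$. By Eqs. (1) and (3),
$$\|h-c\|_2^2\le(0.7+2/n)^2\le0.495$$
for large $n$. Since $\mathbb E[c^2]=1/2$,
$$2\,\mathbb E[hc]=\mathbb E[h^2]+\tfrac12-\|h-c\|_2^2\ge0.005 .$$
Let $\hat h=\mathbb E[h\overline\chi]$. We have $\mathbb E[hc]=\operatorname{Re}(e^{i\theta}\hat h)$, so $|\hat h|\ge1/400$.

For every $y\in K^*$ and uniform $j\in\mathbb Z_{q-1}$, a change of variables gives
$$\mathbb E_j\big[h(y\gamma^j)\,e^{-2\pi ij/(q-1)}\big]=\chi(y)\,\hat h .$$
Hard-wire an approximation of $\hat h$. By Hoeffding's inequality, $O(n)$ samples of $j$ determine $\log_\gamma y/(q-1)$ modulo $1$ to within $1/16$, with failure probability below $2^{-2n}$. By the union bound, one fixed list of samples works for all $y$. Hard-wire this list as well.

Let $\omega=\log_\gamma y/(q-1)$. Running the resulting circuit on $y^{2^l}$ for $l=0,\dots,n$ gives each $2^l\omega$ modulo $1$ to within $1/16$. Now proceed downwards from $l=n$. An estimate of $2^{l}\omega$ with error at most $1/16$ leaves two candidates for $2^{l-1}\omega$, at distance $1/2$ from each other. The coarse estimate of $2^{l-1}\omega$ selects the correct one, and the error is halved.

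At $l=0$ we know $\omega$ modulo $1$ to within $2^{-n}/16$. As $q-1<2^n$, this determines $\log_\gamma y$. The total circuit size is $\mathrm{poly}(n)\,\Sigma$. ∎
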